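# Sharp Limits of Second-order Cone Reformulations for Two-sided Distributionally Robust Chance Constraints with Entrywise Interval Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract—Two-sided distributionally robust (DR) chance constraints have a second-order cone program (SOCP) reformulation when the covariance is known or is bounded in the semidefinite order. This paper determines how far that fact extends when each covariance entry is only known to lie in an interval. With $K$ uncertain parameters and a positive definite midpoint matrix, an SOCP of size $O(K)$ is safe and loses at most a factor $K$ in the risk level. We prove that this exponent is optimal in the worst case. For every $\delta\in(0,1)$, there are intervals for which every safe SOCP losing at most $K^{1-\delta}$ has size exponential in $K^{\delta^2/12}$, although a small semidefinite program is exact. We also find the sharp threshold for exact reformulation in terms of the relative interval width $\rho$. An exact SOCP always exists if $\rho\le1$, and one of polynomial size exists if $\rho\le2/\pi$. There are instances with $\rho$ arbitrarily close to 1 that have no exact SOCP of any size.**

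**Index Terms—Two-sided chance constraint, distributionally robust, interval moment, second-order cone program, extended formulation.**

## I. Introduction

Distributionally robust (DR) chance constraints keep line flows and reserves within their limits when the distribution of forecasting errors is only partly known. A network model contains many such constraints. It therefore matters whether they can be written as a second-order cone program (SOCP) or require a semidefinite program (SDP).

The two-sided constraint is studied for Gaussian errors in [1]. Reference [2] gives an exact SOCP when only the mean and covariance are known. Reference [3] allows inexact moments in single-sided constraints and arrives at an SDP. Yang, Xu, Xu, and Sun [4] ask for an efficient reformulation of the generic two-sided constraint with inexact moments. They bound the moments from above and below and obtain an SOCP.

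The proof in [4] reads the covariance bounds in the semidefinite order, so that the upper matrix is the worst case. Bounds estimated separately for each pair of wind farms behave differently. Suppose that two errors have unit variances and a correlation in $[-1/2,1/2]$. For a flow $\xi_1-\xi_2$, we have

$$\operatorname{Var}(\xi_1-\xi_2)=2-2\operatorname{Cov}(\xi_1,\xi_2)\in[1,3]\tag{1}$$

Here the upper matrix gives the smallest variance. In general, the worst covariance depends on the decision and must remain positive semidefinite. This entrywise model is classical and has an exact SDP [5], [6].

Some limits of SOCPs are known. The semidefinite cone of order $m$ cannot be represented with smaller semidefinite cones [7], [8]. Certain sets of $n\times n$ semidefinite matrices are also hard to approximate by linear programs [9], [10] or by small semidefinite blocks [11]. The approximation factors in these works are at most of order $n$, the square root of the dimension, whereas John's theorem [12] guarantees only the dimension itself for nonsymmetric sets. The symmetric counterpart of these sets, the spectral norm ball, is within the fourth root of its dimension of an ellipsoid, whereas John's guarantee is the square root. Recent exponential lower bounds for SDPs [13], [14] also cover SOCPs, but bounds of that kind cannot apply to a set that has a small SDP.

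These results leave open how well an arbitrary SOCP, tailored to the given intervals, can represent the chance constraint. This paper gives three answers.

1. In the worst case, the best risk factor attainable with polynomial size is $K^{1-o(1)}$, where $K$ is the number of uncertain parameters. A single ellipsoid is thus essentially optimal. The proof constructs a norm with a small SDP for which no small SOCP improves the exponent in John's theorem. To our knowledge, no such norm was known.
2. When singular covariances are allowed, one two-sided constraint can express any linear matrix inequality (LMI).
3. An exact SOCP is guaranteed up to relative interval width 1 and no further.

The hard norm combines the $t$-fold Forrelation tensor [15] with Gram matrix constraints of the type used for completely bounded norms [16]. The use of hypercontractivity follows [10], [11] and work in communication complexity [17], [18]. The polynomial-size exact reformulation rests on the matrix cube theorem [19].

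## II. Conic Reformulation of Two-sided DR Chance Constraint and Its Limits

Absolute values and $\le$ are entrywise, $\succeq$ is the semidefinite order, and $\|\cdot\|$ is the Euclidean or spectral norm. The random vector $\xi\in\mathbb R^K$ has the ambiguity set

$$\mathcal P=\{\mathbb P:\ |\mathbb E_{\mathbb P}\xi-\mu_0|\le\mu_1,\ \operatorname{Cov}_{\mathbb P}(\xi)\in\mathcal U\}\tag{2}$$

$$\mathcal U=\{\Sigma\succeq0:\ |\Sigma-C|\le D\}\ne\emptyset\tag{3}$$

The symmetric matrices $C$ and $D\ge0$ are the *midpoint* and *half-width* of the *box* $\{\Sigma=\Sigma^{\rm T}:|\Sigma-C|\le D\}$.

After centering its two bounds, a generic two-sided DR chance constraint with $\varepsilon\in(0,1)$ requires an affine function of the decision to belong to

$$X_\varepsilon=\Big\{(a,b,T):\ \inf_{\mathbb P\in\mathcal P}\mathbb P(|a^{\rm T}\xi+b|\le T)\ge1-\varepsilon\Big\}\tag{4}$$

Let $s(a)=\max_{\Sigma\in\mathcal U}(a^{\rm T}\Sigma a)^{1/2}$. As recalled in Appendix A, $(a,b,T)\in X_\varepsilon$ if and only if some $y,z,\sigma$ satisfy

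$$y^2+\sigma^2\le\varepsilon(T-z)^2,\quad |a^{\rm T}\mu_0+b|+|a|^{\rm T}\mu_1\le y+z,\quad y\ge0,\quad 0\le z\le T\tag{5}$$

$$s(a)\le\sigma\tag{6}$$

If $C\succ0$, then (6) holds if and only if some symmetric $\Lambda$ satisfies

$$\begin{pmatrix}\sigma&a^{\rm T}\\a&\Lambda\end{pmatrix}\succeq0,\qquad\langle C,\Lambda\rangle+\langle D,|\Lambda|\rangle\le\sigma\tag{7}$$

A *formulation* of a set describes it as a projection of the solution set of linear equations and finitely many LMIs. Its *size* $R\ge1$ is the sum of the orders of these LMIs, and its *order* $d$ is the largest of them. Variables and equations are not counted. The coefficients may depend arbitrarily on $\mathcal P$ and $\varepsilon$.

A cone constraint $\|w\|\le\sigma$ can be written as $\sum_i\theta_i\le\sigma$ together with $\left(\begin{smallmatrix}\theta_i&w_i\\w_i&\sigma\end{smallmatrix}\right)\succeq0$. Hence an SOCP is a formulation with $d\le2$, whose size is proportional to the total dimension of its cones.

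For $\gamma\ge1$, a set $F$ is a *$\gamma$-approximation* if

$$X_{\varepsilon/\gamma}\subseteq F\subseteq X_\varepsilon\tag{8}$$

That is, $F$ is safe, and it accepts every decision whose worst-case violation probability is at most $\varepsilon/\gamma$.

**Theorem 1:**

(a) If $C\succ0$, let $\Sigma^\circ$ maximize the determinant over $\mathcal U$. Replacing (6) by $(Ka^{\rm T}\Sigma^\circ a)^{1/2}\le\sigma$ gives a $K$-approximation that is an SOCP of size $O(K)$. If $a$ is restricted to a $k$-dimensional subspace, the same construction on that subspace gives the factor $k$.

(b) For all integers $K,t\ge1$, there is a set (2) with $\mu_0=\mu_1=0$, $C\succ0$, and all entries of $D$ positive, that has the following property. For every $\varepsilon\in(0,1)$, every $\gamma$-approximation with a formulation of size $R$ and order $d$ satisfies

$$\gamma\ \ge\ \frac{K^{1-1/t}}{30\,d^2\,\big(3\ln(R+2)\big)^{2t}}\tag{9}$$

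In particular, if $\delta\in(0,1)$ and $t=\lceil2/\delta\rceil$, every SOCP with $\gamma\le K^{1-\delta}$ has

$$R+2\ \ge\ \exp\big(K^{\delta^2/12}/7\big)\tag{10}$$

*Proof:* see Appendix B.

Taking $t=\lceil\sqrt{\ln K}\,\rceil$ in (9) gives $\gamma\ge K^{1-o(1)}$ for SOCPs of polynomial or quasi-polynomial size. The proof applies to any set between the balls $\{s\le\gamma^{-1/2}\}$ and $\{s\le1\}$. Thus the norm $s$, which has the exact representation (7), can be approximated by such SOCPs only within $K^{1/2-o(1)}$. John's ellipsoid already achieves $K^{1/2}$.

The next two theorems concern exact formulations.

**Theorem 2:** for every $m\ge2$, there is a set (2) with zero mean and $K\le4m^2$, whose covariances are singular, that has the following property. For every $\varepsilon\in(0,1)$ and every affine symmetric $m\times m$ matrix function $G(x)$, there are affine $a(x)$ and $T(x)$ such that

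$$G(x)\succeq0\iff(a(x),0,T(x))\in X_\varepsilon\tag{11}$$

*Proof:* see Appendix C.

For $C\succ0$, define the *relative width*

$$\rho=\max_{a\ne0}\frac{|a|^{\rm T}D|a|}{a^{\rm T}Ca}\tag{12}$$

Thus $\rho\le\kappa$ if and only if the box with midpoint $C$ and half-width $D/\kappa$ contains only positive semidefinite matrices.

**Theorem 3:** let $\varepsilon\in(0,1)$.

(a) If $C\succ0$ and $\rho\le2/\pi$, then $X_\varepsilon$ has an exact SOCP formulation with $O(K^2)$ cones and size $O(K^3)$.

(b) If $C\succ0$ and $\rho\le1$, then $X_\varepsilon$ has an exact SOCP formulation of size $O(K2^K)$.

(c) For every $\rho_0>1$ and $m\ge3$, there is a set (2) with zero mean, $C\succ0$, $\rho\le\rho_0$, and $K\le12m^2$ for which $X_\varepsilon$ has no formulation of order less than $m$, of any size. In particular, it has no exact SOCP formulation. For $m=3$, one can take $K=96$.

*Proof:* see Appendix D.

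## III. Case Study

### A. Setup

The following example is evaluated in closed form. Three wind farms have zero-mean errors with variance 625 MW². Farms 1 and 3 are uncorrelated, and the correlations $r_{12}$ and $r_{23}$ lie in $[-r,r]$. Then $C=625I$ and $\rho=\sqrt2\,r$. The covariance is positive semidefinite exactly when $r_{12}^2+r_{23}^2\le1$.

We take $a=(1,-1,1)^{\rm T}$, $b=0$, and $\varepsilon=0.05$, and compare the smallest margin $T$ accepted by three methods.

- M1 inserts the entrywise upper matrix $C+D$ into the formula of [4]. It uses the variance $625(3-4r)$.
- M2 is the exact constraint, with $s(a)^2=625(3+4\min\{r,1/\sqrt2\})$.
- M3 is Theorem 1(a). Here $\Sigma^\circ=C$, so it uses the variance $625\times9$.

### B. Results

*1) Reliability of M1, M2, and M3*

The worst-case violation probability is $\min\{1,s(a)^2/T^2\}$. Table I shows that M1 exceeds the allowed risk, so the formula of [4] cannot be transferred to entrywise bounds. This does not affect the tests in [4], which use diagonal covariances.

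TABLE I. MARGIN (MW) AND WORST-CASE VIOLATION PROBABILITY

| $r$ | $\rho$ | M1 | M2 | M3 |
|---|---|---|---|---|
| 0.2 | 0.28 | 165.8, 0.086 | 217.9, 0.050 | 335.4, 0.021 |
| 0.4 | 0.57 | 132.3, 0.164 | 239.8, 0.050 | 335.4, 0.026 |
| 0.6 | 0.85 | 86.6, 0.450 | 259.8, 0.050 | 335.4, 0.030 |
| 0.9 | 1.27 | undefined | 269.9, 0.050 | 335.4, 0.032 |

*2) Influence of Interval Width*

Theorem 3(a) covers the first two rows, and Theorem 3(b) covers the third. In the last row, the semidefiniteness condition in (3) is active. Theorem 3(c) shows that this regime admits no general guarantee, although particular boxes may still have exact SOCPs.

*3) Influence of the Reserve Policy*

In the optimal power flow model of [4], generators respond only to the total error. The vector $a$ then stays in a subspace of dimension 1 for each generator constraint and at most 2 for each line. Theorem 1(a) is therefore exact for generators and loses at most a factor 2 for lines.

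Suppose instead that a generator has a separate participation factor, of unrestricted sign, for each farm. Its symmetric reserve constraint is then the slice $b=0$ of (4). The proofs of the lower bounds use only this slice, so they already apply to that single constraint.

## IV. Conclusion

For entrywise interval covariance with a positive definite midpoint, the best worst-case risk factor of polynomial-size SOCPs is $K^{1-o(1)}$. An exact SOCP is guaranteed precisely up to relative width 1. The lower bounds use specially constructed, ill-conditioned boxes, and (9) is informative only for large $K$. We do not determine whether exact SOCPs of polynomial size always exist for $2/\pi<\rho\le1$.

## Appendix A

*Derivation of (5)-(7):* for a fixed mean $\mu$ and covariance $\Sigma$, reference [2] proves that the two-sided constraint holds if and only if

$$y^2+a^{\rm T}\Sigma a\le\varepsilon(T-z)^2,\qquad|a^{\rm T}\mu+b|\le y+z$$

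for some $y\ge0$ and $0\le z\le T$. This system is monotone in $a^{\rm T}\Sigma a$ and $|a^{\rm T}\mu+b|$. In (2), the two quantities attain their maxima simultaneously, which gives (5) and (6). For zero mean, it follows that

$$(a,0,T)\in X_\varepsilon\iff s(a)\le\sqrt\varepsilon\,T\tag{A1}$$

If $C\succ0$, conic duality gives, as in [5], [6],

$$s(a)^2=\min\{\langle C,\Lambda'\rangle+\langle D,|\Lambda'|\rangle:\Lambda'\succeq aa^{\rm T}\}$$

Substituting $\Lambda'=\sigma\Lambda$ gives (7) for $\sigma>0$. For $\sigma=0$, both (6) and (7) mean $a=0$.

The first lemma is the factorization theorem of [20], with a standard normalization.

**Lemma 1:** let $Q$ have a formulation of size $R$ and order $d$. Take a finite nonempty family of points $c\in Q$ and a family of affine functions $\ell$ that are nonnegative on $Q$. Then there are matrices $A_r(c),B_r(\ell)\succeq0$ of orders $d_r\le d$, with $\sum_rd_r\le R+1$, such that

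$$\ell(c)=\sum_r\langle A_r(c),B_r(\ell)\rangle\tag{A2}$$

Moreover, the average of each $A_r$ over the family of points is the identity.

*Proof:* let $\mathcal L$ be the feasible set before projection, let $G_r(w)\succeq0$ be its LMIs, and let $w_0$ be a relative interior point of $\mathcal L$.

Suppose that $G_r(w_0)v=0$. The affine function $v^{\rm T}G_r(w)v$ is nonnegative on $\mathcal L$ and vanishes at $w_0$, so it vanishes on $\mathcal L$. Hence $G_r(w)v=0$ on $\mathcal L$ and on its affine hull. On this hull, we may therefore restrict $G_r$ to the range of $G_r(w_0)$. The restricted system is strictly feasible.

Conic duality now gives $\ell=\beta+\sum_r\langle G_r,B_r(\ell)\rangle$ on the hull, with $\beta\ge0$ and $B_r(\ell)\succeq0$. Let $A_r(c)$ be the value of $G_r$ at a preimage of $c$, and treat $1\cdot\beta$ as one more block. This gives (A2).

Finally, the range of the average $\bar A_r$ contains the range of every $A_r(c)$. Compress both factors to that range and discard empty blocks. Then replace the factors by $\bar A_r^{-1/2}A_r\bar A_r^{-1/2}$ and $\bar A_r^{1/2}B_r\bar A_r^{1/2}$. ∎

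The second lemma builds boxes. Its dimension depends on the number of vectors used, and not on the number of equations among them. This is needed for the sharp exponent.

**Lemma 2:** let $\mathcal F,\mathcal G\subset\mathbb R^p$ be finite sets, each containing the standard basis. Let $\mathcal W\ne\emptyset$ be the set of $p\times p$ matrices $W$ with $\|W\|\le1$ for which $f^{\rm T}Wg$ has prescribed values on some pairs $(f,g)\in\mathcal F\times\mathcal G$. Then there are a box of dimension $|\mathcal F|+|\mathcal G|$ with $C\succeq0$ and a linear map $\iota$ such that

$$s(\iota c)^2=\max_{W\in\mathcal W}c^{\rm T}(2I+W+W^{\rm T})c\qquad\forall c\in\mathbb R^p\tag{A3}$$

*Proof:* index the coordinates by the disjoint union of $\mathcal F$ and $\mathcal G$. Let $\Sigma(W)$ have the entries $f^{\rm T}f'$, $g^{\rm T}g'$, and $f^{\rm T}Wg$. It is positive semidefinite for $\|W\|\le1$, because $\left(\begin{smallmatrix}I&W\\W^{\rm T}&I\end{smallmatrix}\right)\succeq0$.

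Put $C=\Sigma(W_0)$ for some $W_0\in\mathcal W$. Give half-width $2\|f\|\|g\|$ to each pair $(f,g)$ without a prescribed value, and half-width 0 to all other entries. Then $\Sigma(W)\in\mathcal U$ for all $W\in\mathcal W$.

Conversely, write $\Sigma\in\mathcal U$ as the Gram matrix of vectors $\phi_f$ and $\psi_g$. Since all entries within $\mathcal F$ are fixed,

$$\Big\|\phi_f-\sum_if_i\phi_{e_i}\Big\|^2=\Big\|f-\sum_if_ie_i\Big\|^2=0$$

The same holds for $\psi_g$. The families $(\phi_{e_i})$ and $(\psi_{e_j})$ are orthonormal, so $W_{ij}=\langle\phi_{e_i},\psi_{e_j}\rangle$ satisfies $\|W\|\le1$. Hence $\Sigma=\Sigma(W)$ and $W\in\mathcal W$.

Let $\iota c$ have the entry $c_i$ at both copies of $e_i$ and 0 elsewhere. This gives (A3). ∎

## Appendix B

*Proof of Theorem 1(a):* this is the usual argument for John's theorem. Optimality of $\Sigma^\circ$ gives $\operatorname{tr}((\Sigma^\circ)^{-1}\Sigma)\le K$ for all $\Sigma\in\mathcal U$. Hence $\Sigma\preceq K\Sigma^\circ$, and

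$$s(a)^2\le Ka^{\rm T}\Sigma^\circ a\le Ks(a)^2$$

The first inequality gives safety. By the second, $y^2+s(a)^2\le(\varepsilon/K)(T-z)^2$ implies $y^2+Ka^{\rm T}\Sigma^\circ a\le\varepsilon(T-z)^2$. This proves (8). For a subspace with basis matrix $V$, apply the same argument to $V^{\rm T}\mathcal UV$. ∎

*Proof of Theorem 1(b):* if $K<2^{t+3}$, the right-hand side of (9) is less than 1 and there is nothing to prove. Otherwise, let $n\ge2$ be the largest power of 2 with $8n^t\le K$, and put $N=n^t$. Since $2n>(K/8)^{1/t}$,

$$n^{t-1}\ge K^{1-1/t}/(4\cdot2^t)\tag{B1}$$

*1) Construction of the box.* Index $\mathbb R^p$ by the words $\alpha$ of length $0,\dots,t$ over $[n]=\{1,\dots,n\}$, so that $p\le2N$. Write $\alpha i$ for the word $\alpha$ followed by the letter $i$. Let $\mathcal F$ consist of all $e_\alpha$ and $e_{\alpha i}+e_\alpha$. Let $\mathcal G$ consist of all $e_\alpha$ and $e_{\alpha i}-e_\alpha$. Then $|\mathcal F|+|\mathcal G|\le8N\le K$.

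Apply Lemma 2 with the prescriptions

$$\begin{aligned}&W_{\emptyset\emptyset}=1/N-1,\qquad W_{\alpha\alpha'}=0\quad(|\alpha|\ne|\alpha'|),\\&(e_{\alpha i}+e_\alpha)^{\rm T}W(e_{\alpha'i}-e_{\alpha'})=0\quad(|\alpha|=|\alpha'|<t,\ i\in[n])\end{aligned}\tag{B2}$$

Given the first line, the second says that $W_{\alpha i,\alpha'i}=W_{\alpha\alpha'}$. For $W\in\mathcal W$, the matrix $Y=(N/2)(2I+W+W^{\rm T})$ therefore satisfies

$$Y\succeq0,\qquad Y_{\emptyset\emptyset}=1,\qquad Y_{\alpha i,\alpha'i}=Y_{\alpha\alpha'}\quad(|\alpha|=|\alpha'|<t)\tag{B3}$$

Step 2 shows that $\mathcal W\ne\emptyset$. Extend each $c\in\mathbb R^{[n]^t}$ by zero to shorter words, and define $\nu(c)=s(\sqrt{N/2}\,\iota c)$. By (A3), $\nu(c)^2=\max_{W\in\mathcal W}c^{\rm T}Yc$.

*2) Lower bound on $\nu$.* For a sign array $v\in\{\pm1\}^{t\times n}$, put $v_\alpha=\prod_{j\le|\alpha|}v_{j,\alpha_j}$. Let $Y_{\alpha\alpha'}=v_\alpha v_{\alpha'}$ for words of equal length, and let $Y_{\alpha\alpha'}=0$ otherwise. Then $0\preceq Y\preceq NI$. The matrix $W=Y/N-I$ has norm at most 1 and satisfies (B2). Hence

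$$\nu(c)\ge\Big|\sum_{\alpha\in[n]^t}c_\alpha v_\alpha\Big|\qquad\forall c,v\tag{B4}$$

*3) Points where $\nu$ is small.* Let $H\in\{\pm1\}^{n\times n}$ be a Hadamard matrix, so that $HH^{\rm T}=nI$. Put $h_\alpha=\prod_{j<|\alpha|}H_{\alpha_j\alpha_{j+1}}$. For a sign array $u$, let $c(u)=(h_\alpha u_\alpha)_{\alpha\in[n]^t}$. We claim that

$$\nu(c(u))^2\le nN\tag{B5}$$

Write a matrix $Y$ satisfying (B3) as the Gram matrix of vectors $\phi_\alpha$. Let $V_i^j$ be the sum of $h_\alpha u_\alpha\phi_\alpha$ over the words of length $j$ that end in $i$. Then $\sum_i\|V_i^1\|^2=n$, and for $1\le j<t$,

$$V_i^{j+1}=u_{j+1,i}\sum_{|\alpha|=j}H_{\alpha_ji}\,h_\alpha u_\alpha\phi_{\alpha i}$$

For fixed $i$, the families $(\phi_{\alpha i})_{|\alpha|=j}$ and $(\phi_\alpha)_{|\alpha|=j}$ have the same Gram matrix. Therefore

$$\sum_i\|V_i^{j+1}\|^2=\sum_i\Big\|\sum_lH_{li}V_l^j\Big\|^2=n\sum_l\|V_l^j\|^2$$

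It follows that $\sum_i\|V_i^t\|^2=N$. The Cauchy-Schwarz inequality gives $c(u)^{\rm T}Yc(u)=\|\sum_iV_i^t\|^2\le nN$, which proves (B5).

*4) Removal of degeneracy.* Add identically zero variables to reach dimension $K$. Then add $\theta I$ to $C$ and add $\theta$ to every entry of $D$, where $\theta>0$. The new midpoint is positive definite, and all half-widths are positive.

The enlarged sets $\mathcal U$ are compact and decrease to the original set as $\theta\downarrow0$. Thus (B4) still holds, and $\nu$ converges pointwise to its original value. Since there are finitely many arrays $u$, we can fix $\theta$ so that

$$\nu(c(u))^2\le9nN/8\qquad\forall u\tag{B6}$$

This box, with zero mean, is the ambiguity set of the theorem.

*5) Factorization.* Let $F$ be a $\gamma$-approximation of size $R$ and order $d$. Define

$$Q=\{c:(\sqrt{N/2}\,\iota c,\,0,\,\varepsilon^{-1/2})\in F\}$$

This set has a formulation of the same size and order. By (A1), $\{\nu\le\gamma^{-1/2}\}\subseteq Q\subseteq\{\nu\le1\}$.

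Put $\lambda=(9\gamma nN/8)^{1/2}$. By (B6), each point $c(u)/\lambda$ lies in $Q$. By (B4), each function $1+\sum_\alpha c_\alpha v_\alpha$ is nonnegative on $Q$. Lemma 1 gives

$$1+\frac{P(u,v)}\lambda=\sum_r\langle A_r(u),B_r(v)\rangle,\qquad P(u,v)=\sum_{\alpha\in[n]^t}h_\alpha u_\alpha v_\alpha\tag{B7}$$

From now on, $u$ and $v$ are independent and uniform, so $\mathbb EA_r=I$. After an orthogonal change of basis in each block, $\mathbb EB_r$ is diagonal, with entries $\beta_{ri}\ge0$. Averaging (B7) over $u$, over $v$, and over both gives

$$\sum_{r,i}B_r(v)_{ii}=1,\qquad\sum_{r,i}\beta_{ri}A_r(u)_{ii}=1,\qquad\sum_{r,i}\beta_{ri}=1\tag{B8}$$

If $\beta_{ri}=0$, then row and column $i$ of $B_r$ vanish identically. We omit such indices below.

*6) Norms of the factors.* Put $k=2\ln(R+2)>2$ and $q=k/(k-1)\in(1,2)$. Let $\|\cdot\|_q$ denote the $L^q$ norm for the uniform measure.

By (B8), $(A_r)_{ii}$ takes values in $[0,1/\beta_{ri}]$ and has mean 1. Likewise, $(B_r)_{ii}$ takes values in $[0,1]$ and has mean $\beta_{ri}$. Hence

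$$\|(A_r)_{ii}\|_q\le\beta_{ri}^{-1/k},\qquad\|(B_r)_{ii}\|_q\le\beta_{ri}^{1-1/k}$$

A positive semidefinite matrix satisfies $|A_{ij}|\le(A_{ii}A_{jj})^{1/2}$. The Cauchy-Schwarz inequality therefore gives

$$\|(A_r)_{ij}\|_q\|(B_r)_{ij}\|_q\le(\beta_{ri}\beta_{rj})^{(1-2/k)/2}\le\tfrac12\big(\beta_{ri}^{1-2/k}+\beta_{rj}^{1-2/k}\big)$$

There are at most $R+1$ numbers $\beta_{ri}$, and their sum is 1. By concavity,

$$\sum_{r,i,j}\|(A_r)_{ij}\|_q\|(B_r)_{ij}\|_q\le d\sum_{r,i}\beta_{ri}^{1-2/k}\le d(R+1)^{2/k}\le{\rm e}\,d\tag{B9}$$

*7) Hypercontractivity.* The functions $u\mapsto u_\alpha$, for $\alpha\in[n]^t$, are distinct characters of degree $t$ on the cube. Write $\hat f(\alpha)=\mathbb E[f(u)u_\alpha]$.

Bonami's inequality [21, Ch. 9] states that $\sum_S(q-1)^{|S|}\hat f(S)^2\le\|f\|_q^2$ for $1\le q\le2$, where the sum runs over all characters and $|S|$ is the degree. In particular,

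$$\sum_{\alpha\in[n]^t}\hat f(\alpha)^2\le(k-1)^t\|f\|_q^2\tag{B10}$$

Multiply (B7) by $P$ and take expectations. Since $\mathbb EP=0$ and $\mathbb EP^2=N$, we obtain

$$\frac N\lambda=\sum_{r,i,j}\sum_{\alpha\in[n]^t}h_\alpha\,\widehat{(A_r)_{ij}}(\alpha)\,\widehat{(B_r)_{ij}}(\alpha)\le{\rm e}\,d\,k^t$$

The inequality follows from Cauchy-Schwarz in $\alpha$, (B10), and (B9).

Substituting the value of $\lambda$ and using (B1) gives

$$\gamma\ge\frac89\cdot\frac{n^{t-1}}{{\rm e}^2d^2k^{2t}}\ge\frac89\cdot\frac{K^{1-1/t}}{4{\rm e}^2d^2\,8^t\,(\ln(R+2))^{2t}}$$

Since $4{\rm e}^2<30$ and $(9/8)8^t\le9^t$, this proves (9).

Finally, $t=\lceil2/\delta\rceil$ satisfies $3\le t\le3/\delta$. If $d\le2$ and $\gamma\le K^{1-\delta}$, then (9) gives $(3\ln(R+2))^{2t}\ge K^{\delta/2}/120$. Taking roots and using $3\cdot120^{1/6}<7$ proves (10). ∎

## Appendix C

*Proof of Theorem 2:* index $\mathbb R^{m^2}$ by pairs $(i,j)\in[m]^2$, and put $e_*=\sum_ie_{ii}$. Let $\mathcal F$ consist of all $e_{ij}$, the vector $e_*$, and the vectors $e_{ij}+e_{1j}$ with $i\ge2$. Define $\mathcal G$ in the same way with $e_{ij}-e_{1j}$. Their total number is

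$$K_0=2(2m^2-m+1)\le4m^2$$

Prescribe

$$\begin{aligned}&e_{ij}^{\rm T}We_{i'j'}=0\quad(i\ne i'),\qquad e_*^{\rm T}We_*=\tfrac12-m,\\&(e_{ij}+e_{1j})^{\rm T}W(e_{ij'}-e_{1j'})=0\quad(i\ge2)\end{aligned}$$

These equations say that $W=I\otimes W_1$ with $\operatorname{tr}W_1=\frac12-m$. Hence $Y=2I+W_1+W_1^{\rm T}$ is positive semidefinite and has trace 1. Every such $Y$ occurs, with $W_1=Y/2-I$. Identifying $\mathbb R^{m^2}$ with the $m\times m$ matrices, Lemma 2 gives

$$s(\iota Z)^2=\max_{Y\succeq0,\ \operatorname{tr}Y=1}\operatorname{tr}(ZYZ^{\rm T})=\|Z\|^2\tag{C1}$$

Each covariance has rank at most $2m^2<K_0$ and is therefore singular.

A symmetric matrix $G$ satisfies $G\succeq0$ if and only if $\|(\operatorname{tr}G)I-G\|\le\operatorname{tr}G$. Indeed, $G\succeq0$ gives $0\preceq(\operatorname{tr}G)I-G\preceq(\operatorname{tr}G)I$. Conversely, the norm bound implies the second of these inequalities, which is $G\succeq0$.

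By (A1) and (C1), equivalence (11) holds with

$$a(x)=\iota\big((\operatorname{tr}G(x))I-G(x)\big),\qquad T(x)=\operatorname{tr}G(x)/\sqrt\varepsilon\qquad∎$$

## Appendix D

*Proof of Theorem 3(a) and (b):* if $\rho\le1$, every matrix in the box is positive semidefinite. Hence

$$s(a)^2=a^{\rm T}Ca+|a|^{\rm T}D|a|=\max_\Delta a^{\rm T}(C+\Delta D\Delta)a\tag{D1}$$

where $\Delta$ ranges over the diagonal sign matrices. Each $C+\Delta D\Delta$ lies in the box, so (6) is a system of at most $2^K$ cone constraints. This proves (b).

For (a), let $E_l$ run over the matrices $D_{ii}e_ie_i^{\rm T}$ and $D_{ij}(e_ie_j^{\rm T}+e_je_i^{\rm T})$ with $i<j$. Then $\sum_l|a^{\rm T}E_la|=|a|^{\rm T}D|a|$.

The matrix cube theorem [19] states the following. If the symmetric matrices $E_l$ have rank at most 2 and $C+\sum_l\theta_lE_l\succeq0$ whenever all $|\theta_l|\le\pi/2$, then there are matrices $Y_l\succeq\pm E_l$ with $Y_0:=C-\sum_lY_l\succeq0$.

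Its hypothesis is exactly $\rho\le2/\pi$. By (D1),

$$s(a)^2=a^{\rm T}Y_0a+\sum_l\max_\pm a^{\rm T}(Y_l\pm E_l)a$$

Thus (6) is equivalent to the existence of numbers $\sigma_l$ with

$$\|(Y_l\pm E_l)^{1/2}a\|\le\sigma_l\quad\forall l,\qquad\big\|\big(Y_0^{1/2}a,\,(\sigma_l)_l\big)\big\|\le\sigma\tag{D2}$$

This system has $O(K^2)$ cones and size $O(K^3)$. The matrices $Y_l$ depend only on $C$ and $D$. ∎

*Proof of Theorem 3(c):* we embed the box of Appendix C in a narrow box and recover it in a limit.

*1) Construction.* Let $\mathcal B_0$ be the box of Appendix C, with dimension $K_0$ and worst-case standard deviation $s_0$. For $\xi=(\zeta,\eta_1,\eta_2)\in\mathbb R^{3K_0}$ and $L>0$, consider the box

$$\begin{pmatrix}L^2I+Y&\frac L2I&-\frac L2I\\ \frac L2I&I&\operatorname{diag}(w)\\-\frac L2I&\operatorname{diag}(w)&I\end{pmatrix},\qquad Y\in\mathcal B_0,\quad|w_i|\le\tfrac12\tag{D3}$$

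Its dimension is $3K_0\le12m^2$, and $3K_0=96$ for $m=3$.

Put $\tau_i=1-2w_i\in[0,2]$ and change coordinates to $(\zeta,\eta_1-\eta_2,\eta_1+\eta_2)$. The last group has the block $\operatorname{diag}(3-\tau_i)$ and zero cross blocks. The second group has the block $\operatorname{diag}(1+\tau_i)$ and the cross block $LI$ with $\zeta$. By a Schur complement, (D3) is positive semidefinite if and only if

$$Y+L^2\operatorname{diag}\big(\tau_i/(1+\tau_i)\big)\succeq0\tag{D4}$$

The same equivalence holds for positive definiteness.

If the half-widths are divided by $\rho_0$, then $\tau_i\ge1-1/\rho_0>0$, while $Y$ stays in the bounded set $\mathcal B_0$. Fix $L$ so large that the matrix in (D4) is positive definite throughout this smaller box. Then $C\succ0$ and $\rho\le\rho_0$.

*2) A limit.* For $c\in\mathbb R^{K_0}$ and $M>0$, define the affine map $a_M(c)$ by

$$a_M(c)^{\rm T}\xi=c^{\rm T}\big(\zeta-L(\eta_1-\eta_2)\big)+M\mathbf 1^{\rm T}(\eta_1+\eta_2)$$

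Computing the variance gives

$$\varphi_M(c):=s(a_M(c))^2-3K_0M^2=\max_{Y,\tau}\Big\{c^{\rm T}Yc+\sum_i(L^2c_i^2-M^2)\tau_i\Big\}$$

The maximum is over $Y\in\mathcal B_0$ and $\tau\in[0,2]^{K_0}$ satisfying (D4).

Taking $\tau=0$ shows that $\varphi_M\ge s_0^2\ge0$. For fixed $c$, the maximizing $\tau$ must therefore tend to zero as $M\to\infty$. By (D4), every cluster point of the maximizing $Y$ is positive semidefinite. The sum over $i$ is nonpositive for large $M$, so $\limsup\varphi_M(c)\le s_0(c)^2$. With (C1), this gives

$$\varphi_M(\iota Z)\ge\|Z\|^2,\qquad\lim_{M\to\infty}\varphi_M(\iota Z)=\|Z\|^2\tag{D5}$$

*3) Factorization.* Suppose that $X_\varepsilon$ has a formulation of size $R$ and order at most $d=m-1\ge2$. By (A1), the set $Q_M=\{(Z,\theta):\varphi_M(\iota Z)\le\theta\}$ is the projection of

$$(a_M(\iota Z),0,\sigma/\sqrt\varepsilon)\in X_\varepsilon,\qquad\sigma^2\le\theta+3K_0M^2$$

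It thus has a formulation of size $R+2$ and order at most $d$.

Fix an integer $J>d$. For $j\in[J]$, let $v_j\in\mathbb R^m$ be the unit vector along $(1,j,\dots,j^d)$. For each $d$-element set $S\subset[J]$, let $p_S$ be the normalized coefficient vector of the polynomial $\prod_{i\in S}(x-i)$. Then $p_S^{\rm T}v_j=0$ exactly when $j\in S$.

Put $Z_S=I-p_Sp_S^{\rm T}$, which has norm 1. Apply Lemma 1 to the points $(Z_S,\varphi_M(\iota Z_S))$ and the functions

$$\ell_j(Z,\theta)=\theta+1-2v_j^{\rm T}Zv_j$$

By (D5), $\ell_j\ge(\|Z\|-1)^2\ge0$ on $Q_M$, and its value at the point indexed by $S$ tends to $2(p_S^{\rm T}v_j)^2$.

The factors $A_r$ are bounded in $M$, because they average to $I$. The factors $B_r$ are also bounded, because $\sum_r\operatorname{tr}B_r(j)$ is the average of $\ell_j$ over the points. Pass to a subsequence on which the block orders are constant and all factors converge. We obtain

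$$2(p_S^{\rm T}v_j)^2=\sum_r\langle A_r(S),B_r(j)\rangle\tag{D6}$$

with at most $R+3$ positive semidefinite blocks of order at most $d$, however large $J$ is.

*4) Contradiction.* We finish with the Ramsey argument of [8], which extends [7]. For $S\subset[J]$ with $|S|\le d$, let $V_r(S)$ be the sum of the ranges of $B_r(i)$ over $i\in S$. Color $S$ by the list $(\dim V_r(S))_r$.

There are at most $(d+1)^{R+3}$ colors, independently of $J$. For large $J$, Ramsey's theorem gives a set of $d+1$ indices on which the color of each proper subset depends only on its cardinality. Write this set as $S\cup\{j\}$, with $|S|=d$.

We claim that the range of $B_r(j)$ lies in $V_r(S)$ for every $r$. There are two cases.

- If $\dim V_r(S)=d$, then $V_r(S)$ is the whole space.
- Otherwise, the dimensions for the cardinalities $0,1,\dots,d$ cannot increase strictly. They agree for some $k$ and $k+1$ with $k<d$. For a $k$-element set $S'\subset S$, this gives $V_r(S'\cup\{j\})=V_r(S')\subseteq V_r(S)$.

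By (D6), $\langle A_r(S),B_r(i)\rangle=0$ for all $i\in S$, so $A_r(S)$ vanishes on $V_r(S)$. By the claim, the right-hand side of (D6) is then zero at $(S,j)$. The left-hand side is positive because $j\notin S$. This contradiction proves (c). ∎
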